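\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\att}{\theta_{\mathrm{ATT}}}
\newcommand{\attlu}{\theta_{\mathrm{ATT}}^{\mathrm{LU}}}
\newcommand{\attec}{\theta_{\mathrm{ATT}}^{\mathrm{ECB}}}
\newcommand{\naive}{\theta^{\textnormal{na\"ive}}}

\title{\Large A Short Proof of the Bracketing Relationship\\ for Long-Term Policy Evaluation with Combined Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-term treatment effects can be identified from a short-term experiment and observational data under latent unconfoundedness (LU) or under equi-confounding bias (ECB). \citet{ps2024a} show that the two estimands are ordered when outcomes are non-explosive and selection satisfies stochastic dominance. Their proof derives a formula for the gap between the estimands and signs it by a theorem on stochastic orders. We give a direct proof, under the same hypotheses, that needs neither the formula nor that theorem. Pair the untreated individuals of the two samples by rank. The ECB estimand corrects the na\"ive contrast by the mean short-term difference within pairs, and the LU estimand corrects it by the mean predicted long-term difference. Non-explosiveness says that the second difference is at most the first, pair by pair.
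\end{abstract}

\section{Introduction}

Experiments often end before the outcomes that matter for policy are realized. Administrative records contain those outcomes, but treatment in them is not randomized. Two conditions allow a short experiment to correct the long records for selection: the \textit{latent unconfoundedness} (LU) condition of \citet{aci2020} and the \textit{equi-confounding bias} (ECB) condition of \citet{ghassami2022}. They lead to different estimands, $\attlu$ and $\attec$. The main theorem of \citet[][Theorem 3.1]{ps2024a} is a \textit{bracketing relationship} that determines which is larger.

This note simplifies the proof of that theorem. Let $\naive$ be the observational difference in long-term means, and let $p$ be the observational share treated. Take one untreated individual from each sample at the same random rank, and call their short-term outcomes $Z_O$ and $Z_E$. Negative selection means $Z_E\le Z_O$. Non-explosiveness means that the regression $m$ of the long-term outcome on the short-term outcome has slope at most one. The argument is then
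\[
p\,(\attlu-\naive)=\E[m(Z_O)-m(Z_E)]\le\E[Z_O-Z_E]=p\,(\attec-\naive).
\]

The original proof is not long, so the saving is modest in absolute terms. It has three parts. First, each of the two equalities above is read off one identifying formula, so the formulae never have to be subtracted and regrouped. Second, the inequality is the hypothesis itself evaluated at two points, so no result on stochastic orders is quoted. Third, the pointwise bound shows that the integral defining $\attlu$ exists, which the original proof takes for granted.

In the wider literature, \citet[][Sections 5.3--5.4]{ap2009} present the bracketing of lagged-outcome and difference-in-differences estimands in linear panel models. \citet{dl2019} make it nonparametric, and the proof of \citet{ps2024a} follows theirs. \citet{ps2024b,ps2026} add a hybrid estimand to the panel result. We know of no other proof for combined data. The tools used here are not new. Pairing by rank is the classical quantile coupling, a standard way to prove the stochastic-order result that the earlier proofs quote; see \citet{lehmann1955} and \citet[][Theorem 1.A.1]{ss2007}. Writing two estimators as a na\"ive contrast plus a correction is how \citet[][Proposition 1]{dl2019} treat the linear panel case. Our observation is that, after pairing by rank, this linear comparison proves the nonparametric theorem as it stands.

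\section{Combined Experimental and Observational Data}

We use the framework of \citet{ps2024a}. As in their theorem and its proof, pre-treatment covariates are suppressed.

\subsection{The Baseline Setup}

An individual belongs to the experimental sample ($G=E$) or the observational sample ($G=O$) and receives a treatment $W\in\{0,1\}$. The real-valued potential outcomes are $Y_1(w)$ in the short term and $Y_2(w)$ in the long term. The realized outcomes are $Y_t=Y_t(W)$, and $Y_2$ is recorded only if $G=O$.

\begin{assumption}[Experimental Internal Validity]\label{ass:IV}
Given $G=E$, the treatment $W$ is independent of $(Y_1(w),Y_2(w))$ for each $w\in\{0,1\}$.
\end{assumption}

For $w\in\{0,1\}$ and $g\in\{E,O\}$, write
\begin{align*}
p&=\P(W=1\mid G=O), & F_g(y)&=\P(Y_1\le y\mid W=0,G=g),\\
\mu_w&=\E[Y_2\mid W=w,G=O], & m(y)&=\E[Y_2\mid Y_1=y,W=0,G=O].
\end{align*}
So that the estimands are defined, the events in $(W,G)$ on which we condition have positive probability, and $\mu_1$ is finite. In particular, $0<p<1$.

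\subsection{The Two Identifying Formulae}

The parameter of interest is $\att=\E[Y_2(1)-Y_2(0)\mid W=1,G=O]$, and the na\"ive contrast is $\naive=\mu_1-\mu_0$. In our notation, Equations (1) and (2) of \citet{ps2024a} read, term by term,
\begin{align}
\attlu&=\mu_1+\frac{1-p}{p}\,\mu_0-\frac1p\int m\,dF_E,\label{eq:lu}\\
\attec&=\mu_1+\frac1p\int y\,dF_O(y)-\frac1p\int y\,dF_E(y)-\mu_0.\label{eq:ecb}
\end{align}
If the experiment is internally and externally valid and the supports overlap, the first equals $\att$ under the LU condition, $W\indep Y_2(w)\mid Y_1(w),G=O$ \citep{aci2020}. The second equals $\att$ under the ECB condition that $\E[Y_2(0)-Y_1(0)\mid W=w,G=O]$ does not depend on $w$ \citep{ghassami2022}. These identification results only motivate the theorem, which compares \eqref{eq:lu} and \eqref{eq:ecb} whether or not either equals $\att$.

\section{The Main Result: Bracketing by Rank}

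The theorem restricts the dynamics of untreated outcomes and the direction of selection. The first restriction concerns the expected growth
\[
\Psi(y)=\E[Y_2(0)-Y_1(0)\mid Y_1(0)=y,W=0,G=O]=m(y)-y,
\]
where the second equality holds because $Y_t=Y_t(0)$ when $W=0$.\footnote{As in the original proof, the versions of the two conditional expectations are tied by $m(y)=y+\Psi(y)$. They are real-valued on $\mathbb R$, or on any Borel set of probability one under both $F_O$ and $F_E$. The choice of version is immaterial when $F_E$ is absolutely continuous with respect to $F_O$.}

\begin{assumption}[Non-Explosive Process]\label{ass:psi}
The function $\Psi$ is non-increasing. That is, $m(b)-m(a)\le b-a$ whenever $a\le b$.
\end{assumption}

For a linear regression $m(y)=\alpha+\rho y$, this is the condition $\rho\le1$. In general, $m$ need not be continuous or monotone.

\begin{assumption}[First-Order Stochastic Dominance]\label{ass:SD}
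Either
\begin{enumerate}
\item[(i)] $F_{Y_1(0)|W=0,G=O}(y)\le F_{Y_1(0)|G=E}(y)$ for all $y\in\mathbb R$, or
\item[(ii)] $F_{Y_1(0)|W=0,G=O}(y)\ge F_{Y_1(0)|G=E}(y)$ for all $y\in\mathbb R$.
\end{enumerate}
\end{assumption}

Case (i) is negative selection into treatment, and case (ii) is positive selection. The distributions may have atoms and unbounded support.

\begin{theorem}[Bracketing; \citealp{ps2024a}, Theorem 3.1]\label{thm:main}
Let Assumptions \ref{ass:IV}, \ref{ass:psi} and \ref{ass:SD} hold, and let $Y_1(0)$ and $Y_2(0)$ be integrable. Then $\attlu\le\attec$ in case (i) of Assumption \ref{ass:SD}, and $\attlu\ge\attec$ in case (ii).
\end{theorem}

\noindent
Appendix \ref{app:main} gives the whole proof.

\bigskip\noindent
{\bf Implications of Theorem \ref{thm:main}:}
If either estimand equals $\att$, then $\attlu\le\att\le\attec$ in case (i), and the bounds change places in case (ii). The proof adds an interpretation. Consider two students of the same rank in their respective control groups. The ECB correction carries the advantage of the higher-scoring student forward in full. The LU correction carries forward only what the regression predicts will remain of it.

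\bigskip\noindent
{\bf Contributions of the Proof to the Literature:}
The argument of \citet[][Appendix A.1]{ps2024a} has two stages, which correspond to Lemma 1 and Theorem 1 of \citet{dl2019}. The first is a chain of five equalities ending in
\begin{equation}\label{eq:old}
p\,(\attlu-\attec)=\E[\Psi(Y_1(0))\mid W=0,G=O]-\E[\Psi(Y_1(0))\mid G=E].
\end{equation}
The second invokes, without proof, the result that stochastic dominance orders the expectations of monotone functions. Since $\Psi$ can be any integrable non-increasing function, that result supplies all of the inequality. A self-contained version of the earlier proof therefore consists of the derivation of \eqref{eq:old} followed by a coupling or level-set argument.

Appendix \ref{app:main} applies the coupling to the estimands themselves, which makes \eqref{eq:old} unnecessary. Like the earlier proof, it uses internal validity once and iterated expectations once. The rest is the definition of a quantile and the integration of one pointwise inequality.

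\section{Characterizing the Bracketing by an Average Slope}

The two equalities in the proof do not use Assumption \ref{ass:psi}, so they also show how far that assumption can be relaxed. This section is a by-product and is not needed for Theorem \ref{thm:main}.

Let $U$ be uniform on $(0,1)$, and let $Z_g=\min\{y:F_g(y)\ge U\}$ for $g\in\{E,O\}$. Define the slope of $m$ within a pair and its weighted average by
\[
S=\frac{m(Z_O)-m(Z_E)}{Z_O-Z_E}
\qquad\text{and}\qquad
\rho=\frac{\E[\,|Z_O-Z_E|\,S\,]}{\E[\,|Z_O-Z_E|\,]},
\]
with $S=0$ when $Z_O=Z_E$.

\begin{proposition}[Necessary and Sufficient Condition]\label{prop:slope}
Let Assumptions \ref{ass:IV} and \ref{ass:SD} hold, and let $Y_1(0)$ and $Y_2(0)$ be integrable. If $\int|m|\,dF_E<\infty$ and $F_O\ne F_E$, then
\[
\attlu=(1-\rho)\,\naive+\rho\,\attec,
\]
and the conclusion of Theorem \ref{thm:main} holds if and only if $\rho\le1$.
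\end{proposition}

\noindent
See Appendix \ref{app:slope} for the proof.

Assumption \ref{ass:psi} bounds every chord of $m$, but only an average over the chords joining equal ranks matters. If $m$ satisfies that assumption and is also non-decreasing, then $0\le\rho\le1$, so $\attlu$ lies between $\naive$ and $\attec$. The first row of Table 1 in \citet{ps2024a} has this pattern: the three estimates are $-0.163\le0.186\le0.479$, which corresponds to a slope of about $0.54$. The proposition is a nonparametric, combined-data analogue of \citet[][Proposition 1]{dl2019}. Reading a ratio of mean differences as an average slope is familiar from \citet{ai1995}.

\section{Summary}

The LU and ECB estimands add different corrections to the same na\"ive contrast. When the two control groups are paired by rank, both corrections are averages over the same pairs, and non-explosiveness orders them within every pair. This proves the bracketing theorem of \citet{ps2024a} in both directions and under its original hypotheses.

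\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $U$ be uniform on $(0,1)$, and put $Z_g=\min\{y:F_g(y)\ge U\}$ for $g\in\{E,O\}$. The minimum exists by right-continuity. Since $Z_g\le y$ if and only if $U\le F_g(y)$, the variable $Z_g$ has distribution $F_g$.

By Assumption \ref{ass:IV}, case (i) says that $F_O\le F_E$. Hence $F_E(Z_O)\ge F_O(Z_O)\ge U$, that is, $Z_E\le Z_O$. Therefore,
\begin{equation}\label{eq:chain}
p\,(\attlu-\naive)=\E[m(Z_O)-m(Z_E)]\le\E[Z_O-Z_E]=p\,(\attec-\naive),
\end{equation}
where the first equality holds because its left side is $\mu_0-\int m\,dF_E$ by \eqref{eq:lu} and $\mu_0=\int m\,dF_O$ by iterated expectations, the inequality is Assumption \ref{ass:psi} with $(a,b)=(Z_E,Z_O)$, and the last equality is \eqref{eq:ecb}. In case (ii), $Z_O\le Z_E$, and taking $(a,b)=(Z_O,Z_E)$ reverses the inequality.

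All these expectations exist. The variables $Z_O$, $Z_E$ and $m(Z_O)$ are integrable because $Y_1(0)$ and $Y_2(0)$ are. The pointwise inequality bounds $m(Z_E)$ on one side by the integrable variable $m(Z_O)-Z_O+Z_E$. Thus \eqref{eq:chain} is valid even if $\attlu$ is infinite.
\end{proof}

\subsection{Proof of Proposition \ref{prop:slope}}\label{app:slope}

\begin{proof}
Let $D=Z_O-Z_E$. As shown above, $D\ge0$ in case (i) and $D\le0$ in case (ii). Since $F_O\ne F_E$, it follows that $\E[D]>0$ and $\E[D]<0$, respectively. In both cases $\rho=\E[DS]/\E[D]$, and $DS=m(Z_O)-m(Z_E)$ is integrable. Hence
\[
p\,(\attlu-\naive)=\E[DS]=\rho\,\E[D]=\rho\,p\,(\attec-\naive),
\]
where the outer equalities are those of \eqref{eq:chain}. This is the stated identity. It also gives $p\,(\attec-\attlu)=(1-\rho)\,\E[D]$, and the equivalence follows from the sign of $\E[D]$.
\end{proof}

\end{document}
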